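\documentclass[12pt,letterpaper]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\hve{\hat{\varepsilon}}
\def\PP{\mathbb{P}}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}

\title[A complete class of tests for heteroskedasticity]{Weighted residual tests for heteroskedasticity form an asymptotically complete class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The power of a weighted residual test for heteroskedasticity depends on its weights, and the best weights depend on the unknown scale function. We show that weights learned from the data can do as well as any other method. Given an arbitrary test of any fixed level, we construct weights for which the weighted sum of residual scores is asymptotically standard normal under the null hypothesis and matches the power of the given test, up to an arbitrarily small loss. This holds simultaneously for all scale functions, smooth or not, within $o(n^{-1/4})$ of a constant. The regression function, the error density and the covariate distribution are unknown. We also identify the attainable power functions: they are those of a Gaussian shift experiment, although the two experiments need not be equivalent in the sense of Le Cam. The exponent $1/4$ is sharp in both results. If responses are missing at random, the complete cases suffice.
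\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Once a regression has been fitted, one usually wants to know whether the spread of the errors changes with the covariates. We study this question in the nonparametric model
\[
Y=r(X)+\ve,\qquad \ve=\sigma(X)e .
\]
The covariate vector $X$ has distribution $G$. The variable $e$ is independent of $X$ and has a density $f$ with mean zero and variance one. None of $r$, $\sigma$, $f$ and $G$ is known. The null hypothesis $H_0$ says that $\sigma$ is a constant $\sigma_0>0$.

Chown and M\"uller (2018) test $H_0$ with the weighted empirical process $t\mapsto\sum_jW_j\1[\hve_j\le t]$ of the residuals. Their weights are the centred and standardised values of a ``detection function''. The process is one-dimensional however many covariates there are, but it has good power only if the detection function resembles $\sigma$. Chown and M\"uller therefore propose to estimate that function. Their aim is a test with a standard null limit whose power cannot be improved; see Theorem 2 of the arXiv version of their article.

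This aim has to be formulated with care. No test is most powerful against all local alternatives at once (Example \ref{ex1} below; see Janssen, 2000, for much stronger restrictions). Kernel tests, marked empirical processes and multiscale tests each divide their power among the alternatives in a different way. The most one can ask is therefore the following. Given \emph{any} test, can weights be learned so that a weighted residual test has the same power against all local alternatives simultaneously, and still has a standard null limit?

We show that they can. Our statistic is the integral of an estimated score function $\hat\psi$ with respect to the weighted empirical process,
\[
T_n=\sum_jW_j\hat\psi(\hve_j),\qquad \sum_jW_j^2=1,
\]
where $W_j$ may depend on the covariates and on the earlier residuals. The critical value is always the upper $\alpha$-quantile $z_\alpha$ of the standard normal distribution.

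The argument passes through the Gaussian shift experiment in $\R^n$. Every test in the regression model has, asymptotically, the power function of a Gaussian test (Theorem \ref{thmequiv}). Conversely, every Gaussian test can be turned into weights, and the same weights work for all regular error densities (Theorem \ref{thmpower}). Both statements hold on the whole neighbourhood $\sup|\log(\sigma/\sigma_0)|=o(n^{-1/4})$, and both fail at any fixed multiple of $n^{-1/4}$ (Theorem \ref{thmsharp}). This neighbourhood reaches far beyond the contiguous alternatives.

Tests for heteroskedasticity in nonparametric regression have mostly been studied one at a time. Examples are Dette and Munk (1998), Dette (2002) and, recently, Feng and Song (2026). Kotekal and Kundu (2025) find minimax separation rates over H\"older classes for a univariate fixed design. Brutsche and Riepl (2026) give a sharp adaptive test for the related hypothesis of constant volatility. These optimality results concern particular smoothness classes. Tan, Guo and Zhu (2022) discuss the choice of weights in residual processes for parametric regression, where the optimal weight function vanishes under the null hypothesis.

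In other problems, a function is often learned on one part of the sample and evaluated on the rest. Gerber, Han and Polyanskiy (2023) show that this gives optimal or nearly optimal rates over several classes. Kim and Ramdas (2024) obtain normal null limits in this way, lose a factor $\sqrt2$ in high dimensions, and ask whether the loss can be avoided. In our model it can, whatever the class of local alternatives.

Gaussian approximations of regression experiments are known under smoothness conditions. Grama and Nussbaum (2002) prove equivalence in Le Cam's sense for univariate H\"older classes with exponent above $1/2$. Without smoothness, Krzakala, Xu and Zdeborov\'a (2016) and Kunisky (2024) show that certain normalised mutual informations and computational thresholds depend on the noise only through its Fisher information. We need exact error probabilities. Lindeberg's method, as used by Mossel, O'Donnell and Oleszkiewicz (2010), leaves a remainder of order $n\rho^3$ for perturbations of size $\rho$, and so stops at $\rho=n^{-1/3}$. We reach $n^{-1/4}$ by giving the remainder a sign through a slight change of variance.

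Several ingredients come from elsewhere. The signed comparison is a local form of the ``less noisy'' ordering of channels; see Makur and Polyanskiy (2018). Predictable weights with a fixed sum of squares were used by Fisher (1998) in clinical trials. Koning and van Meer (2025) make a test sequential through its conditional rejection probability. Our way of tracking that probability under an unknown error law follows the hedging argument of El Karoui, Jeanblanc-Picqu\'e and Shreve (1998). Estimating a score from a small pilot sample goes back to Bickel (1982).

Section \ref{full} states the results for fully observed data, and Section \ref{mar} treats missing responses. Section \ref{examples} has two examples. The proofs are in Section \ref{aux}, and Section \ref{conrem} discusses the scope of the results.

\section{Completely observed data}\label{full}

Fix $\alpha\in(0,1)$ and a sequence $\rho=\rho_n\ge n^{-1/2}$ with
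\[
q=n^{1/4}\rho\to0,\qquad\text{and put}\qquad B=\log(1/q).
\]
A \emph{local alternative} is a sequence of scale functions
\begin{equation}\label{local}
\sigma_n=\sigma_0\exp(\theta_n),\qquad \int\theta_n\,dG=0,\qquad \sup_x|\theta_n(x)|=O(\rho).
\end{equation}
The functions $\theta_n$ need only be measurable. The case $\theta_n=0$ is the null hypothesis. The regression function may also depend on $n$.

The main sample is $(X_j,Y_j)$, $j=1,\ldots,n$. We use $o(n)$ further independent observations. They form two pilot samples, each of size $\lceil n/B\rceil$, and a closing sample of size $n_1=\lceil n^{1/2}\rceil$, with indices $n+1,\ldots,n+n_1$. The first pilot sample gives an estimator $\hat r$, and the other observations give residuals $\hve=Y-\hat r(X)$.

\begin{assumption}\label{Ar}
$\sup_x|\hat r(x)-r(x)|=O_p(\rho)$.
\end{assumption}

Suppose $X$ is quasi-uniform on $[0,1]^m$ and $r$ has H\"older smoothness $s$. Under the usual moment conditions, local polynomial smoothers have uniform error $n^{-s/(2s+m)}$ up to logarithms (Stone, 1982; Masry, 1996). Then $s>m/2$ suffices, with $\rho=n^{-1/4}/\log n$.

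The next condition is needed only for the statements about power.

\begin{assumption}\label{Af}
The density $f$ is positive and twice continuously differentiable. With $\ell=-f'/f$, the variable $(1+|e|)\ell(e)$ has a finite fourth moment, and $(1+e^2)f''(e)/f(e)$ has a finite second moment.
\end{assumption}

The efficient score for scale and its information are
\[
\psi(y)=y\ell(y)-1-\gamma\ell(y),\qquad \gamma=\frac{E[e\ell^2(e)]}{E[\ell^2(e)]},\qquad J=E[\psi^2(e)].
\]
We have $E[\psi(e)\ell(e)]=0$, and $J>0$ because $\psi(\gamma)=-1$. If $f$ is symmetric, then $\gamma=0$.

To estimate the score, let $\chi_0=\arctan$ and let $\chi_1,\chi_2,\ldots$ be smooth compactly supported functions that are dense in $C_0(\R)$. Put $\|\chi\|_*=\max_{0\le i\le2}\sup_y(1+|y|)^i|\chi^{(i)}(y)|$. Write $\PP$ for the empirical distribution of the residuals in the second pilot sample, and define
\[
\hat\chi_k=\chi_k-\frac{\PP\chi_k'}{\PP\chi_0'}\,\chi_0,\qquad
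\hat s_k^2=\PP(\hat\chi_k-\PP\hat\chi_k)^2,\qquad
\hat\psi_k=\frac{\hat\chi_k-\PP\hat\chi_k}{\hat s_k}.
\]
Call $k\ge1$ eligible if $k$, $\|\chi_k\|_*$, $1/\hat s_k$ and $1/\PP\chi_0'$ are all at most $B$. Let $\hat\psi=\hat\psi_k$ for the eligible $k$ that maximises $\PP[y\hat\psi_k'(y)]$, and let $\hat\psi=0$ if there is none. The test rejects when $T_n>z_\alpha$, where
\begin{equation}\label{Tn}
T_n=\sum_{j=1}^{n+n_1}W_j\xi_j,\qquad \xi_j=\hat\psi(\hve_j).
\end{equation}

A \emph{weighting rule} specifies $W_j$ as a function of the covariates and of $\xi_1,\ldots,\xi_{j-1}$. We require that $\sum_jW_j^2=1$ and $|W_j|\le n^{-1/4}$. We also require the weights to be asymptotically centred, in the sense that
\begin{equation}\label{centred}
n^{-1/2}\sum_jW_j=O_p(q^{1/2})
\end{equation}
whenever $H_0$ and Assumption \ref{Ar} hold.

\begin{theorem}\label{thmnull}
Let $H_0$ and Assumption \ref{Ar} hold. For every weighting rule and every error density, $T_n$ converges in distribution to $N(0,1)$.
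\end{theorem}

Let $Z$ be standard normal in $\R^n$ and independent of the data. A \emph{Gaussian test} of level $\alpha$ is a function $\phi_n(y;x)\in[0,1]$ of $y\in\R^n$ and of covariate values $x=(x_1,\ldots,x_n)$ such that $E\phi_n(Z;x)\le\alpha$ for all $x$. Its power against a mean function $\mu$ is
\[
\beta_n(\mu)=E\,\phi_n\big((\mu(X_j)+Z_j)_{j\le n};X_1,\ldots,X_n\big).
\]

\begin{theorem}\label{thmpower}
Let $\phi_n$ be any Gaussian tests of level $\alpha$, and let $\eta>0$. There is a weighting rule, depending only on these tests and on $\alpha$, $\eta$ and $\rho$, such that
\[
\liminf_{n\to\infty}\Big\{P(T_n>z_\alpha)-\inf_{|t-1|\le\eta}\beta_n\big(t\sqrt J\,\theta_n\big)\Big\}\ge-\eta
\]
for every $G$, every local alternative \eqref{local}, and all $r$ and $f$ satisfying Assumptions \ref{Ar} and \ref{Af}.
\end{theorem}

The next theorem shows that nothing more can be attained. For $\vartheta\in\R^n$, let $P_\vartheta$ be the joint law of the independent variables $\exp(\vartheta_j)e_j-\gamma\vartheta_j$, $j\le n$. Let $Q_\vartheta$ be the law of $\sqrt J\vartheta+Z$.

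\begin{theorem}\label{thmequiv}
Let Assumption \ref{Af} hold and let $\rho=o(n^{-1/4})$. There is a sequence $\epsilon_n\to0$ such that for every test $\phi$ on $\R^n$ there is a test $\phi'$ with
\[
\sup_{\vartheta\in[-\rho,\rho]^n}\Big|\int\phi\,dP_\vartheta-\int\phi'\,dQ_\vartheta\Big|\le\epsilon_n .
\]
The same holds with $P$ and $Q$ interchanged.
\end{theorem}

Together these results give the complete class property. Fix $r_0$, $\sigma_0$, $f$ and $G$. Write $E_\theta$ for expectation when the scale function is $\sigma_0\exp(\theta)$ and the regression function is $r_0-\gamma\sigma_0\theta$.

\begin{corollary}\label{corcomplete}
Let Assumption \ref{Af} hold. Let $\phi_n$ be arbitrary tests based on the main sample, which may use $r_0$, $\sigma_0$, $f$ and $G$, with $E_0[\phi_n\,|\,X_1,\ldots,X_n]\le\alpha+o_p(1)$. For every $\eta>0$ there is a weighting rule such that
\[
\liminf_{n\to\infty}\Big\{P(T_n>z_\alpha)-\inf_{|t-1|\le\eta}E_{t\theta_n}\phi_n\Big\}\ge-\eta
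\]
for every local alternative \eqref{local}. Here $P$ may have any regression function for which Assumption \ref{Ar} holds.
\end{corollary}

\begin{remark}[{\sc the competitor}]
For symmetric errors the regression function under $E_\theta$ is $r_0$. The weighted test then matches an oracle that observes the true errors and knows their null distribution. For asymmetric errors, $r_0-\gamma\sigma_0\theta$ is the usual least favourable regression function. The infimum over $t$ allows for the estimation of the score. For root-$n$ alternatives, where $n\int\theta_n^2\,dG$ is bounded, it changes the limiting power by $O(\eta)$ and can be omitted.
\end{remark}

\begin{remark}[{\sc no equivalence in Le Cam's sense}]
Theorem \ref{thmequiv} does not extend to general decision problems. Let $\vartheta_j=\pm\rho$ with independent fair signs, which are to be guessed. The best guess of each sign is correct with probability $\frac12+\frac12\rho\,c+O(\rho^2)$. Here $c=E|\psi(e)|$ under $P$ and $c=(2J/\pi)^{1/2}$ under $Q$; for normal errors the values are $0.968$ and $1.128$. If $n^{1/2}\rho\to\infty$, a suitable number of correct guesses is then reached with probability tending to one under $Q$. Under $P$ that probability tends to zero for every procedure.
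\end{remark}

The radius of the neighbourhood cannot be increased. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\begin{theorem}\label{thmsharp}
Let $e$ be standard normal, $\sigma_0=1$ and $G$ uniform on $[0,1]^m$. Let $r$ be fixed, let Assumption \ref{Ar} hold under $H_0$, and let $\lambda>0$.
\begin{enumerate}
\item[(a)] The conclusion of Theorem \ref{thmequiv} fails on the cube $[-\lambda n^{-1/4},\lambda n^{-1/4}]^n$.
\item[(b)] There are tests $\phi_n$ as in Corollary \ref{corcomplete} with the following property. For every weighting rule there are centred $\theta_n$ with $\sup|\theta_n|\sim\lambda n^{-1/4}$ for which $\limsup P(T_n>z_\alpha)\le\alpha$, while $E_{t\theta_n}\phi_n\to\Phi(\sqrt{3/2}\,t^2\lambda^2-z_\alpha)$ locally uniformly in $t$.
\end{enumerate}
\end{theorem}

\section{Responses missing at random}\label{mar}

Now suppose we observe copies of $(X,\delta Y,\delta)$. The indicator $\delta$ satisfies $P(\delta=1\,|\,X,Y)=P(\delta=1\,|\,X)$, a fixed function of $X$, and $E\delta>0$. Let $G_1$ be the law of $X$ given $\delta=1$. We centre $\theta_n$ under $G_1$ and form the pilot and closing samples from complete cases.

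The transfer principle of Koul, M\"uller and Schick (2012) carries null limits over to complete case statistics. Here optimality carries over as well, so imputation cannot improve the local power.

\begin{theorem}\label{thmmar}
Theorems \ref{thmnull} and \ref{thmpower} and Corollary \ref{corcomplete} hold in this model for weighting rules with $W_j=0$ whenever $\delta_j=0$. The covariates are now $(X_j,\delta_j)$, and the Gaussian means are $\delta_j\mu(X_j)$. The competitor in Corollary \ref{corcomplete} may use the incomplete cases in any way.
\end{theorem}

\section{Examples}\label{examples}

\begin{example}[a known direction]\label{ex1}
Let $\theta_n=n^{-1/2}\Delta$ with $\Delta$ bounded, centred and non-zero. The Gaussian Neyman--Pearson test rejects for large values of $\sum_j\Delta(X_j)y_j$. Its limiting power is $\Phi(\{J\int\Delta^2dG\}^{1/2}-z_\alpha)$. By Theorem \ref{thmequiv} this bounds the limit of $E_{\theta_n}\phi_n$ for all competitors, and by Theorem \ref{thmpower} it can be approached without knowing $r$ or $f$. A Gaussian test that attains the bound must agree asymptotically with the Neyman--Pearson test, whose power at $-\Delta$ is below $\alpha$. Hence no test is most powerful in both directions.
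\end{example}

\begin{example}[many small groups]
Divide the covariate space into $k\to\infty$ cells of equal probability. Let $\theta_n$ be centred and constant on the cells, with
\[
\sup|\theta_n|=O(k^{1/4}n^{-1/2}),\qquad (2k)^{-1/2}\,nJ\int\theta_n^2\,dG\to\lambda .
\]
The bound on $\theta_n$ is $o(n^{-1/4})$ precisely when $k=o(n)$, so the number of observations per cell may grow arbitrarily slowly. The Gaussian chi-square test on the cell means has $k\{1+o_p(1)\}$ degrees of freedom and noncentrality $J\sum_j\theta_n^2(X_j)$. Its power therefore tends to $\Phi(\lambda-z_\alpha)$. With $\rho\ge k^{1/4}n^{-1/2}$, a single weighting rule comes within any prescribed $\eta$ of this value for all such $\theta_n$ and all regular $f$. The range $\rho=o(n^{-1/3})$ would cover only $k=o(n^{2/3})$.
\end{example}

\section{Technical details}\label{aux}

We first describe the estimated scores. We then prove two comparisons with the Gaussian model, and finally construct the weights.

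We write $a_n\lesssim b_n$, or $a_n=O^*(b_n)$, if $|a_n|\le B^pb_n$ for some fixed $p$ and all large $n$. Note that $n^{-1/4}\le q$, and that $O^*(q^c)=o(1)$ for every $c>0$. Throughout, $n$ is large.

\begin{lemma}\label{lemscore}
Let \eqref{local} and Assumption \ref{Ar} hold. Given the pilot samples and the covariates, the $\xi_j$ are independent. With probability tending to one, they and their conditional moments satisfy, uniformly in $j$,
\begin{equation}\label{scores}
\xi_j\lesssim1,\qquad E\xi_j=c_n+\kappa_n\theta_n(X_j)+O^*(\rho^2),\qquad E\xi_j^2=1+O^*(\rho).
\end{equation}
Here $c_n\lesssim n^{-1/2}$ and $\kappa_n\lesssim1$ depend only on the pilot samples. Under Assumption \ref{Af}, $\kappa_n\to\sqrt J$ and $\hat\psi(\sigma_0\,\cdot)\to\psi/\sqrt J$ in $L_2(f)$, both in probability.
\end{lemma}

\begin{proof}
Let $F_0$ be the law of $\sigma_0e$ and put $d=r-\hat r$. We may assume that $|d|$ and $|\theta_n|$ are at most $B\rho$. A residual has the form $y\exp(\theta)+d$, with $y\sim F_0$ independent of $(\theta,d)$. Uniformly in $y$,
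\begin{equation}\label{taylor}
\chi(y\exp(\theta)+d)=\chi(y)+(\theta y+d)\chi'(y)+O\big(\|\chi\|_*(\theta^2+d^2)\big).
\end{equation}
If $\|\chi\|_*\lesssim1$, the same substitution changes $\chi'(y)$, $y\chi'(y)$ and $\chi^2(y)$ by $O^*(\rho)$.

Given $\hat r$, the residuals of the second pilot sample are independent with a common law $F_1$. Apply Chebyshev's inequality to the $O(B^2)$ functions $\chi_k$, $\chi_k'$, $y\chi_k'$ and $\chi_k\chi_l$ whose indices and norms are at most $B$. With probability tending to one, $\PP-F_1$ is $O^*(n^{-1/2})$ on all of them. For eligible $k$, the function $\hat\psi_k$ is a combination of $1$, $\chi_0$ and $\chi_k$ with coefficients $O^*(1)$. It satisfies $\PP\hat\psi_k=\PP\hat\psi_k'=0$ and $\PP\hat\psi_k^2=1$. Hence
\[
F_0\hat\psi_k'\lesssim\rho,\qquad F_0\hat\psi_k^2-1\lesssim\rho,\qquad (\PP-F_0)[y\hat\psi_k']\lesssim\rho .
\]
The first bound, \eqref{taylor} and $\int\theta_n\,dG=0$ give $F_0\hat\psi_k\lesssim n^{-1/2}+\rho^2\lesssim n^{-1/2}$.

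The $\chi_k$ are dense in the infinite-dimensional space $L_2(F_0)$, so some of them lie outside the span of $1$ and $\chi_0$. Any such $k$ is eligible with probability tending to one. Now \eqref{scores} follows from \eqref{taylor}, with $c_n=F_0\hat\psi$ and $\kappa_n=F_0[y\hat\psi']$.

Under Assumption \ref{Af}, integration by parts gives
\[
\sigma_0F_0\chi'=E[\chi(\sigma_0e)\ell(e)],\qquad F_0[y\chi']=E[\chi(\sigma_0e)\psi(e)]+\gamma\sigma_0F_0\chi'.
\]
Thus $\PP[y\hat\psi_k']=E[\hat\psi_k(\sigma_0e)\psi(e)]+o(1)\le\sqrt J+o(1)$ for all eligible $k$. Conversely, fix $k$ with $\chi_k(\sigma_0\,\cdot)$ close to $\psi$ in $L_2(f)$. Then $F_0\chi_k'$ is close to zero, so $k$ is eventually eligible and $\PP[y\hat\psi_k']$ has a limit close to $\sqrt J$. Therefore $\kappa_n$ and $E[\hat\psi(\sigma_0e)\psi(e)]$ tend to $\sqrt J$. Since $F_0\hat\psi^2\to1$, convergence in $L_2(f)$ follows.
\end{proof}

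\begin{proof}[Proof of Theorem \ref{thmnull}]
By \eqref{scores}, \eqref{centred} and the Cauchy--Schwarz inequality,
\[
\sum_jW_jE\xi_j=c_n\sum_jW_j+O^*(n^{1/2}\rho^2)=o_p(1).
\]
The martingale $\sum_jW_j(\xi_j-E\xi_j)$ has increments $O^*(n^{-1/4})$, and its conditional variances sum to $1+o(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

The next lemma replaces likelihood ratios by functions that are affine in each coordinate.

\begin{lemma}\label{lemlin}
Let $f_t$ be densities with $\|f_t^{1/2}-(1+t\psi/2)f_0^{1/2}\|_2=O(t^2)$. Let $\psi_n$ be functions that satisfy, under $f_0$,
\[
E\psi_n=0,\quad E\psi_n^4=O(1),\quad \sup|\psi_n|=O(n^{1/4}),\quad E(\psi_n-\psi)^2=O(n^{-1/2}).
\]
Then the $L_1$ distance between the product densities $\prod_{j\le n}f_{t_j}$ and $\prod_{j\le n}(1+t_j\psi_n)f_0$ tends to zero, uniformly over any cube of radius $o(n^{-1/4})$ around the origin. If $E\psi^4<\infty$, such $\psi_n$ exist with $E\psi_n^2=E\psi^2$.
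\end{lemma}

\begin{proof}
We have $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. The Hellinger distance between the $j$th factors is therefore $O(t_j^2+|t_j|n^{-1/4})=o(n^{-1/2})$. Squared Hellinger distances are subadditive over products. For the last claim, clip $\psi$ at $\pm n^{1/4}$, which changes it by $O(n^{-1/4})$ in $L_2(f_0)$. Then centre and rescale.
\end{proof}

The lemma applies to the normal shift family, with $\psi(y)=y$. It also applies to the density $f_t(y)=\exp(-t)f(\exp(-t)(y+\gamma t))$ of $\exp(t)e-\gamma t$, with the efficient score $\psi$. Indeed, Assumption \ref{Af} says that $(1+|y|)^i(f^{1/2})^{(i)}$ is square integrable for $i\le2$, and this bounds the second $t$-derivative of $f_t^{1/2}$ in $L_2$.

For a finite measure $\pi$ on a cube $[-\bar\rho,\bar\rho]^n$ put
\[
L_\pi(y)=\int\prod_{j=1}^n(1+\mu_jy_j)\,\pi(d\mu).
\]
If $\bar\rho\max_j|y_j|<1$ and all coordinates but $y_k$ are fixed, then $L_\pi$ is a non-negative multiple of $1+ty_k$ for some $|t|\le\bar\rho$. We will repeatedly use the relations
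\begin{equation}\label{basic}
\frac1{1+tD}=1-tD+\frac{t^2D^2}{1+tD},\qquad
\Big|E\frac{D^2}{1+tD}-ED^2\Big|\le2|t|E|D|^3\quad\text{if }|tD|\le\tfrac12 .
\end{equation}

We also need two approximation facts. The functions $1$ and $1/(1+cx)$, $c>0$, span a dense subspace of $C[0,\infty]$. The functions $1/\{p+c(1-p)\}$, $c>0$, span a dense subspace of $C[0,1]$. In both cases partial fractions show that the closed span is an algebra, so the Stone--Weierstrass theorem applies.

\begin{proof}[Proof of Theorem \ref{thmequiv}]
Use the parameter $\mu=\sqrt J\vartheta$. In each experiment the power functions form a convex set of continuous functions on the cube. By the Hahn--Banach theorem, the Hausdorff distance between the two sets is the largest difference of their support functions at signed measures $\pi_1-\pi_0$ of total variation at most one. If $p_0$ and $p_1$ are the corresponding mixture densities, the support function is $\int p_1-\int\min(p_0,p_1)$.

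Let $\zeta_j=\psi_n(e_j)/\sqrt J$, with $\psi_n$ from the last claim of Lemma \ref{lemlin}. Let $\zeta'_j$ be the analogous variables for the normal shift family. Write $L_i=L_{\pi_i}$. By Lemma \ref{lemlin} it suffices to prove that, uniformly in $\pi_0$ and $\pi_1$,
\begin{equation}\label{mins}
E\min\{L_0(\zeta),L_1(\zeta)\}-E\min\{L_0(\zeta'),L_1(\zeta')\}\to0 .
\end{equation}
We may assume that both measures are non-zero.

Fix $c>0$ and put $K=L_0L_1/(L_0+cL_1)$. As a function of one coordinate $y$, $K$ is a positive multiple of
\[
\frac{(1+t_0y)(1+t_1y)}{1+ty}=1+(t_0+t_1-t)y+(t_0-t)(t_1-t)\frac{y^2}{1+ty},
\]
where $t$ lies between $t_0$ and $t_1$. The last coefficient is therefore non-positive. The variables $\zeta_j$ and $\zeta_j'$ have mean zero, variance one and bounded third absolute moments. Let $\nu=C\rho$ with $C$ large. By \eqref{basic}, replacing $\zeta_j$ by $(1+\nu)\zeta'_j$ cannot increase the mean of $K$, and replacing it by $(1-\nu)\zeta_j'$ cannot decrease it. Doing so for one coordinate after another gives
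\[
EK((1+\nu)\zeta')\le EK(\zeta)\le EK((1-\nu)\zeta').
\]
Lemma \ref{lemlin} also applies to the rescaled variables, so $E|L_i((1\pm\nu)\zeta')-L_i(\zeta')|\to0$. Since $K$ is a Lipschitz function of $(L_0,L_1)$, we obtain $EK(\zeta)-EK(\zeta')\to0$ uniformly.

With $p=L_0/(L_0+L_1)$ we have
\[
K=(L_0+L_1)\frac{p(1-p)}{p+c(1-p)},\qquad \min(L_0,L_1)=(L_0+L_1)\frac{p(1-p)}{\max(p,1-p)} .
\]
As $E[L_0+L_1]\le1$, the second approximation fact gives \eqref{mins}.
\end{proof}

For Theorem \ref{thmpower} we need a comparison that also holds under alternatives, when $L_\pi$ is not the true likelihood ratio. It comes from a small random change of scale. Let
\[
A=\exp(u),\qquad u\ \text{uniform on }[0,n^{-1/4}],
\]
independently of everything else. Functions $g$ on $[0,\infty]$ are extended by $g(x)=g(0)$ for $x<0$. Let $Z'$ be $Z$ with its coordinates clipped at $\pm n^{1/4}$. Then $P(Z'\ne Z)\le2n\exp(-n^{1/2}/2)$.

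\begin{lemma}\label{leminv}
Let $\bar\rho=o(n^{-1/4})$. Let $\zeta_1,\ldots,\zeta_n$ be independent and uniformly bounded by $o(1/\bar\rho)$, with
\[
\max_j\big\{|E\zeta_j|+|\Var\zeta_j-1|+\bar\rho E|\zeta_j|^3\big\}=o(n^{-1/4}).
\]
Then for every $g\in C[0,\infty]$, uniformly over all finite measures $\pi$ on $[-\bar\rho,\bar\rho]^n$,
\[
Eg\big(L_\pi(A\zeta)\big)-Eg\big(L_\pi(A(E\zeta+Z))\big)\to0 .
\]
\end{lemma}

\begin{proof}
By the first approximation fact we may take $g(x)=1/(1+cx)$. Absorbing $c$ into $\pi$, we may take $c=1$. Put $H=g(L_\pi)$, $\bar\zeta=E\zeta$ and $\Psi(u)=EH(\bar\zeta+\exp(u)Z)$.

Fix $a=\exp(u)$ in the range of $A$. As a function of $D=y_j-a\bar\zeta_j$, $H$ is a positive multiple of $1/(1+tD)$ with $|t|\le2\bar\rho$. By \eqref{basic}, its mean for centred $D$ is increasing in $E[D^2/(1+tD)]$. This expectation is $a^2\{1+o(n^{-1/4})\}$ for $D=a(\zeta_j-\bar\zeta_j)$. It is $a^2\exp(\pm2\nu)\{1+o(n^{-1/4})\}$ for $D=a\exp(\pm\nu)Z_j'$. Choose $\nu=o(n^{-1/4})$ large enough to dominate the error terms. Replacing one coordinate after another gives
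\[
EH\big(a\bar\zeta+a\exp(-\nu)Z'\big)\le EH(a\zeta)\le EH\big(a\bar\zeta+a\exp(\nu)Z'\big).
\]
On both sides we may replace $Z'$ by $Z$ at a cost of $o(1)$. We may then replace the normal mean $a\bar\zeta$ by $\bar\zeta$, because $(a-1)\|\bar\zeta\|_2\to0$. Thus
\[
\Psi(u-\nu)-o(1)\le EH(a\zeta)\le\Psi(u+\nu)+o(1),\qquad EH(a(\bar\zeta+Z))=\Psi(u)+o(1).
\]
Now average over $u$. Since $0\le\Psi\le1$, a shift by $\nu$ changes its average by at most $\nu n^{1/4}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmpower}]
We may assume $\eta<1$. It suffices to obtain a loss of $7\eta/\alpha$, because $\eta$ can then be replaced by $\alpha\eta/7$. We condition on the covariates and on pilot samples for which \eqref{scores} holds. The bounds below are uniform in these conditioning values. The construction itself does not use the law of the scores.

\smallskip\noindent\emph{Step 1: a smooth replacement for the given test.} Let
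\[
\Theta=\Big\{\mu\in\R^n:\ \max_j|\mu_j|\le B\rho,\ \max_k|\mu_1+\cdots+\mu_k|\le n^{1/4}\Big\}.
\]
Let $g$ be zero up to $1$, one from $1+\eta$ on, and linear in between. Let $\mathcal C$ be the convex hull of the tests $y\mapsto E_A\,g(L_\pi(Ay))$, where $\pi$ is a finite measure on $\Theta$. We claim that some $\phi^*\in\mathcal C$ satisfies
\begin{equation}\label{star}
E\phi^*(Z)<E\phi_n(Z)+2\eta,\qquad E\phi^*(\mu+Z)>E\phi_n(\mu+Z)-2\eta\quad\text{for all }\mu\in\Theta .
\end{equation}
Suppose not. Apply the separation theorem in the space of continuous functions on $\Theta$ with one isolated point adjoined. It gives $c\ge0$ and a measure $\pi$ on $\Theta$, with $c+\pi(\Theta)=1$, such that
\begin{equation}\label{sep}
E\big[(\phi-\phi_n)(Z)\,(\Lambda-c)\big]\le-2\eta\quad\text{for all }\phi\in\mathcal C .
\end{equation}
Here $\Lambda=\int\exp(\mu^\top Z-\|\mu\|_2^2/2)\,\pi(d\mu)$. Since $1\in\mathcal C$, we have $c>0$.

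Lemma \ref{lemlin} gives $E|L_\pi(AZ')-\Lambda|\to0$, uniformly in $\pi$. The second moments of $L_\pi(AZ)$ and $L_\pi(AZ')$ are at most $\exp\{o(n^{1/2})\}$. By the Cauchy--Schwarz inequality we may therefore replace $Z'$ by $Z$. Now take $\phi(y)=E_A\,g(L_\pi(Ay)/c)$. Because $(x-c)g(x/c)\ge(x-c)_+-c\eta$,
\[
E[\phi(Z)(\Lambda-c)]\ge E(\Lambda-c)_+-\eta-o(1)\ge E[\phi_n(Z)(\Lambda-c)]-\eta-o(1).
\]
This contradicts \eqref{sep} and proves the claim. The inequalities \eqref{star} are strict, so $\phi^*$ can be taken from a fixed countable subset of $\mathcal C$ with dense power functions. It is then measurable in the covariates.

Suppose that $\mu^0=(\kappa_n\theta_n(X_j))_{j\le n}$ lies in $\Theta$, and put $\xi=(\xi_1,\ldots,\xi_n)$. For $\mu\in\Theta$, subtracting $c_n$ from every $\xi_j$ changes $\sum_j\log(1+A\mu_j\xi_j)$ by $|c_n|\,O^*(n^{1/4}+n\rho^2)=o(1)$. It therefore changes $\phi^*(\xi)$ by $o(1)$. The shifted scores satisfy the conditions of Lemma \ref{leminv}, and their mean vector is within Euclidean distance $O^*(q^2)$ of $\mu^0$. Hence
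\begin{equation}\label{step1}
E\phi^*(\xi)\ge E\phi_n(\mu^0+Z)-2\eta-o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: domination of $\phi^*$ by a weighted sum.} Choose
\[
\tilde g(x)=a_0+\sum_{i=1}^I\frac{a_i}{1+d_ix},\quad d_i>0,\qquad\text{with }g\le\tilde g\le g+\eta\text{ on }[0,\infty].
\]
Consider one function $H(y)=1/\{1+d_iL_\pi(ay)\}$, where $\pi$ occurs in $\phi^*$ and $a$ is in the range of $A$. Then $1/H=L_{\tilde\pi}$ for a measure $\tilde\pi$ on $2\Theta$. Put $\nu=q^{1/2}n^{-1/4}=\rho q^{-1/2}$. Let $v=1+\nu$ if $a_i\ge0$, and $v=1-\nu$ otherwise. Let $E_k$ denote the operation that sets $y_j=\xi_j$ for $j\le k$ and averages over independent fair signs $y_j=\pm\sqrt v$ for $j>k$.

As a function of $y_k$ we have $H=H_0/(1+ty_k)$, where $0<H_0\le1$ and $t\lesssim\rho$ depend on the other coordinates. By \eqref{basic},
\begin{equation}\label{track}
E_kH-E_{k-1}H=w_k^H\xi_k+E_k\Big[H_0t^2\Big\{\frac{\xi_k^2}{1+t\xi_k}-\frac v{1-vt^2}\Big\}\Big],\qquad w_k^H=-E_k[H_0t].
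\end{equation}
The coefficient $w_k^H$ depends only on $\xi_1,\ldots,\xi_{k-1}$. The expression in braces has mean $1-v+O^*(\rho)$ over $\xi_k$, and $\nu$ dominates every $O^*(\rho)$ term. So $a_i$ times the remainder in \eqref{track} has non-positive conditional mean. The remainder itself is $O^*(\rho^2)$.

Let $U_k$ be the average of $a_0+\sum_ia_iE_kH$ over $A$ and over the convex combination that defines $\phi^*$. Let $w_k$ be $c_\alpha=\alpha/(\alpha+4\eta)$ times the same average of $\sum_ia_iw_k^H$. Then $w_k$ is predictable and $w_k\lesssim\rho$. The centred remainders form a martingale with variance $O^*(n\rho^4)=o(1)$. By Doob's inequality,
\[
c_\alpha(U_k-U_0)\le\sum_{j\le k}w_j\xi_j+o_p(1)\qquad\text{uniformly in }k\le n .
\]

We record three properties of $U_k$. First, $U_n\ge\phi^*(\xi)$. Second, $U_k\ge0$. Indeed, $1/(1-vt^2)$ increases with $v$, so $U_k$ is at least its value for $v=1$, which is an average of $\tilde g$. Third, $U_0\le\alpha+3\eta+o(1)$, by \eqref{star} and by Lemma \ref{leminv} applied to the signs $\pm\sqrt v$. Since $\alpha=c_\alpha(\alpha+4\eta)$, we obtain
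\begin{equation}\label{step2}
\alpha+\sum_{j\le k}w_j\xi_j\ge c_\alpha(U_k+\eta)-o_p(1)\qquad\text{uniformly in }k\le n .
\end{equation}

\smallskip\noindent\emph{Step 3: the weights and their power.} Put $\Gamma=\Phi+\eta\Phi^2$, so that $\Gamma''(x)+x\Gamma'(x)=2\eta\varphi^2(x)$. Choose $M>|z_\alpha|$ with $\Gamma(-M)<c_\alpha\eta$ and $\Phi(M)>1-\eta$. Start from $x_0=-z_\alpha$ and $R_0=1$. Let $\tau$ be the first $k$ with $|x_k|>M$, or $n$ if there is none. For $k\le n$ define
\[
b_k=\frac{w_k\1[k\le\tau]}{\Gamma'(x_{k-1})},\qquad W_k=R_{k-1}b_k,\qquad
R_k=R_{k-1}\sqrt{1-b_k^2},\qquad x_k=\frac{x_{k-1}+b_k\xi_k}{\sqrt{1-b_k^2}} .
\]
In the closing sample put $W_j=R_n/\sqrt{n_1}$. These weights are predictable and their squares sum to one. They are at most $n^{-1/4}$ in absolute value, because $b_k\lesssim\rho$.

By induction, $\sum_{j\le k}W_j\xi_j-z_\alpha=R_kx_k$ for $k\le n$. Hence $T_n>z_\alpha$ if and only if $x_n+n_1^{-1/2}\sum_{j>n}\xi_j>0$. The standardised sum is independent of $x_n$ and has mean $O^*(q)$. The central limit theorem gives
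\begin{equation}\label{closing}
P(T_n>z_\alpha)=E\Phi(x_n)+o(1).
\end{equation}

For $k\le\tau$, Taylor's formula and \eqref{scores} give
\[
\Gamma(x_k)-\Gamma(x_{k-1})=w_k\xi_k+b_k^2\{\eta\varphi^2(x_{k-1})+O^*(\rho)\}+\tfrac12b_k^2\Gamma''(x_{k-1})(\xi_k^2-E\xi_k^2).
\]
The last terms form a martingale with variance $O^*(n\rho^4)=o(1)$. Also $\Gamma(x_0)\ge\alpha$. Summing and using \eqref{step2}, we get
\begin{equation}\label{step3}
\Gamma(x_\tau)\ge c_\alpha(U_\tau+\eta)+\tfrac12\eta\varphi^2(M)\sum_kb_k^2-o_p(1).
\end{equation}
Thus $P(x_\tau<-M)\to0$. If $x_\tau>M$, then $\Phi(x_n)=\Phi(x_\tau)>1-\eta$. In the remaining case $\tau=n$, and we use $\Phi\ge\Gamma-\eta$ and $U_n\ge\phi^*(\xi)$. Altogether $\Phi(x_n)\ge c_\alpha\phi^*(\xi)-\eta$ with probability tending to one. Since $1-c_\alpha\le4\eta/\alpha$, \eqref{step1} and \eqref{closing} show that the conditional power is at least $E\phi_n(\mu^0+Z)-7\eta/\alpha-o(1)$ whenever $\mu^0\in\Theta$.

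By Kolmogorov's inequality, the partial sums of the $\theta_n(X_j)$ are uniformly $O_p(n^{1/2}\rho)=o_p(n^{1/4})$. Also $\kappa_n\to\sqrt J$. Hence $P(\mu^0\in\Theta)\to1$. The variable $\kappa_n$ is independent of the covariates of the main sample, so integration gives the asserted bound on the power.

\smallskip\noindent\emph{Step 4: the weights are centred.} It remains to prove \eqref{centred}. Let $H_0$ hold, so that $E\xi_j\lesssim n^{-1/2}$. Return to one function $H=1/L_{\tilde\pi}$ from Step 2. For a bounded function $s$ of $\mu$ put
\[
F_s(y)=H^2(y)\int s(\mu)\prod_j(1+\mu_jy_j)\,\tilde\pi(d\mu).
\]
As a function of $y_k$ this is $H_0(s'+s''y_k)/(1+ty_k)^2$, with $|s'|\le\sup|s|$ and $s''\lesssim\rho\sup|s|$. Its $i$th derivative is therefore $O^*(\rho^i\sup|s|)$ for $i\le3$. For $s=\mu_k$ its value at $y_k=0$ is $H_0t$. Hence $E_{k-1}F_{\mu_k}=-w_k^H+O^*(\rho^2)$.

Let $s_k=\sum_{j>k}\mu_j$, which is at most $4n^{1/4}$ in absolute value on $2\Theta$. Put $D_k=(E_k-E_{k-1})F_{s_k}$. Since $s_{k-1}=\mu_k+s_k$,
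\[
\sum_{j\le k}w_j^H=E_kF_{s_k}-E_0F_{s_0}-\sum_{j\le k}D_j+O^*(n\rho^2).
\]
The derivative bounds give $D_k\lesssim q$. A Taylor expansion in $y_k$ shows that the conditional mean of $D_k$ is
\[
O^*\big(n^{1/4}(\rho n^{-1/2}+\rho^2\nu+\rho^3)\big)=O^*(qn^{-1/2}).
\]
Apply Doob's inequality and then average over $H$. The predictable sums $C_k=\sum_{j\le k}w_j$ satisfy $E\max_k|C_k|\lesssim qn^{1/2}$.

For $k\le\tau$ we have $W_k=\lambda_{k-1}w_k$, where $\lambda_k=R_k/\Gamma'(x_k)$ is bounded. Summation by parts gives
\[
\sum_{k\le n}W_k=\lambda_\tau C_\tau-\sum_{k\le\tau}C_k(\lambda_k-\lambda_{k-1}),\qquad
\lambda_k-\lambda_{k-1}=\lambda_k'b_k\xi_k+O^*(b_k^2),
\]
with $\lambda_k'$ bounded and predictable. Inequality \eqref{step3} used only \eqref{scores}, and it implies $\sum_kb_k^2=O_p(1)$. Stop the sum just before $\sum_{j\le k}b_j^2$ exceeds $B$ or $|C_k|$ exceeds $q^{3/4}n^{1/2}$. Both conditions are predictable, and the probability that either occurs tends to zero.

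The martingale part of the stopped sum has standard deviation $O^*(q^{3/4}n^{1/2})$. Its drift has the same order, by the Cauchy--Schwarz inequality and $\sum_k(E\xi_k)^2\lesssim1$. So does the contribution of the terms $O^*(b_k^2)$. The closing weights sum to at most $n_1^{1/2}=O(qn^{1/2})$. This proves \eqref{centred}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corcomplete}]
Under $E_\theta$ and given the covariates, the variables $(Y_j-r_0(X_j))/\sigma_0$ have law $P_\vartheta$ with $\vartheta_j=\theta(X_j)$. Apply Theorem \ref{thmequiv} with radius $B\rho=o(n^{-1/4})$. Choose the matching test from a countable dense set, so that it is measurable in the covariates. Its conditional level $\alpha_n$ is at most $\alpha+o_p(1)$. Multiplying it by $\min(1,\alpha/\alpha_n)$ gives a Gaussian test of level $\alpha$ and changes the power by $o(1)$. Now apply Theorem \ref{thmpower}.
\end{proof}

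\begin{proof}[Proof of Theorem \ref{thmsharp}]
Let $h_2(y)=y^2-1$ and $h_4(y)=y^4-6y^2+3$. These are orthogonal in $L_2(\varphi)$, with squared norms $2$ and $24$. Here $\psi=h_2$, $\gamma=0$ and $J=2$. In $L_2(\varphi)$, the density of $N(0,1+u)$ relative to $\varphi$ is $1+uh_2/2+u^2h_4/8+O(|u|^3)$.

(a) Let $\vartheta_j=\pm\lambda n^{-1/4}$ with independent fair signs. Up to $o(n^{-1/2})$, the relative mixture density of one coordinate is $1+n^{-1/2}\lambda^2(h_2+h_4/2)$ under $P$ and $1+n^{-1/2}\lambda^2h_2$ under $Q$. By local asymptotic normality, the best average powers at level $\alpha$ tend to $\Phi(\sqrt8\lambda^2-z_\alpha)$ and $\Phi(\sqrt2\lambda^2-z_\alpha)$. These limits are different.

(b) Take a set $S$ with $G(S)=1/2$ and divide it into $n^3$ cells of equal probability. Let $s$ vanish off $S$. In each cell let $s$ be $1$ on one half and $-1$ on the other, with independent random orientations. Then
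\[
\theta_n=\lambda n^{-1/4}s-\lambda^2n^{-1/2}(\1_S-\tfrac12)
\]
is centred. With probability tending to one, no two covariates share a cell. So the mixture over $s$ is, up to $o(1)$ in total variation, the law of independent observations with relative density
\[
1+\tfrac12n^{-1/2}\lambda^2\{h_2(e)+\1_S(X)h_4(e)\}+o(n^{-1/2}).
\]

Under $H_0$, Lemma \ref{lemscore} and the proof of Theorem \ref{thmnull} give $T_n=\sum_jW_jh_2(e_j)/\sqrt2+o_p(1)$. The predictable covariation of this sum with the linear term of the log-likelihood ratio is a constant times $n^{-1/2}\sum_jW_j=o_p(1)$. By the martingale central limit theorem, the two are asymptotically independent and normal. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shows that $T_n$ is still asymptotically $N(0,1)$ under the mixture. Hence the power is at most $\alpha+o(1)$ for some choice of orientations.

Let $\phi_n$ reject when $(24n)^{-1/2}\sum_{j\le n}\{2\,\1_S(X_j)-1\}h_4(\ve_j)>z_\alpha$. Its conditional level tends to $\alpha$. Since $Eh_4(\sigma e)=3(\sigma^2-1)^2$, the statistic is asymptotically $N(\sqrt{3/2}\,t^2\lambda^2,1)$ at $t\theta_n$, whatever the orientations.
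\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmar}]
Missingness at random makes $e$ independent of $(X,\delta)$. The complete cases thus follow the full model with covariate law $G_1$. Lemma \ref{lemscore} and Theorem \ref{thmnull} apply to their scores.

In the proof of Theorem \ref{thmpower}, condition on the indicators too, and restrict $\Theta$ to vectors with $\mu_j=0$ whenever $\delta_j=0$. The functions $L_\pi$ then do not involve the missing scores, and $w_j=W_j=0$ at those indices. The variables $\delta_j\theta_n(X_j)$ are independent and centred, so $(\kappa_n\delta_j\theta_n(X_j))_j$ lies in the restricted set with probability tending to one. The rest of that proof is unchanged.

Given the covariates and indicators, a competitor is a test of the observed responses alone. The proof of Corollary \ref{corcomplete} therefore applies with $\vartheta_j=\delta_j\theta(X_j)$.
\end{proof}

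\section{Concluding remarks}\label{conrem}

Within $o(n^{-1/4})$ of homoskedasticity, choosing a test amounts to choosing a power function in a Gaussian shift experiment. Every such choice can be realised, to any prescribed accuracy, by a weighted residual statistic with a standard normal null limit. Maximin, Bayes and multiscale tests for a Gaussian mean can therefore be used for the scale function when the regression function and the error law are unknown.

The proof of Theorem \ref{thmequiv} used only the expansion in Lemma \ref{lemlin} and a finite fourth moment of the score. The theorem thus holds for every one-parameter family with these properties and positive information, for example in binary or Poisson regression near a constant mean. It matches whole power functions, so it also covers composite null hypotheses within the cube.

The results have limits. They concern a linear functional of the weighted empirical process; we make no such claim for its supremum. They give no guarantee of power outside the neighbourhood \eqref{local}. Finally, Step 1 of the construction is an existence argument and the bounds are asymptotic. Weighting rules that are fast to compute and accurate in moderate samples remain to be developed.

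\end{document}
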